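\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}[1]{\mathbf{Y}^{(#1)}}
\newcommand{\B}[1]{\mathbf{B}^{(#1)}}
\newcommand{\UU}[1]{\mathbf{U}^{(#1)}}
\newcommand{\Z}[1]{\mathbf{Z}^{(#1)}}

\begin{document}

\title{A Short Achievability Proof for the\\ Layered Synthesis of Gaussian Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moharrer, Wei, Amariucai and Deng gave a rate region for synthesizing a latent Gaussian tree whose layers form a chain ending in the observables. It consists of two inequalities per layer on the rates of latent and sign codebooks. We give a short, self-contained proof that the whole region is achievable, with the error measured in total variation at the output of each layer and with a vanishing rate overhead on the boundary. The proof traces two random codewords back to their first common ancestor. One conditional expectation and one use of Jensen's inequality then handle both inequalities at all layers, and no covering lemma is invoked. Our codebooks differ from the original ones in that signs are drawn from their posterior law. A two-layer example shows that the original construction misses part of the region. We also derive the optimality of uniform signs from the data processing inequality.
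\end{abstract}

\section{Introduction}

Suppose that many independent copies of a random vector are to be produced by choosing a codeword at random and passing it through a noisy channel. The synthesis problem asks how small the codebook can be if the output is to be statistically indistinguishable from the target.

We study this problem when the target comes from a \textit{latent Gaussian tree}. The tree supplies the channels, since each layer of nodes is a linear function of the layer above it plus Gaussian noise. It also has a symmetry: negating a hidden node does not affect the observed nodes. Random signs can therefore supply some of the randomness that would otherwise come from real-valued codewords.

The subject begins with Wyner's \textit{common information} \cite{wyner} and the \textit{resolvability} of Han and Verd\'u \cite{hanverdu}. Its standard tool is the \textit{soft covering lemma}, which Cuff extended to superposition codebooks \cite[Cor.~VII.8]{cuff}. Nested codebooks for cascade networks are analyzed in \cite{satpathy,vellambi}. Moharrer, Wei, Amariucai and Deng brought these ideas to Gaussian trees \cite{allerton,layered,source}. The main theorem of \cite{source} states that two inequalities per layer, one on the latent rate and one on the sum of the latent and sign rates, suffice for synthesis.

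The argument in \cite{source} calls on the soft covering lemma twice per layer and then builds an auxiliary distribution. Its second call needs a higher rate than the theorem provides (Section~\ref{sec:limits}). The shortest complete route that we know from published tools applies the superposition lemma at each layer. It also needs an induction on the accumulated error, because lower codewords are sampled from a synthesized law and not from the true one.

In this paper, a single computation replaces both the covering lemmas and that induction. Its only other ingredients are the Cauchy--Schwarz, Jensen and data processing inequalities and the law of large numbers. The smallest tree already shows the idea.

\begin{ex}
Let one hidden node $Y$ with sign $B$ drive three observables $X_a=\alpha_aBY+Z_a$. Take $M$ codewords for $Y$ and, for each of them, $K$ codewords for $B$. Run the synthesizer twice. The two runs share both codewords with probability $1/(MK)$, and share only the codeword for $Y$ with probability at most $1/M$. Otherwise they use independent codewords. At block length $N$, the two kinds of coincidence contribute likelihood ratios of about $2^{NI(Y,B;\X)}$ and $2^{NI(Y;\X)}$. They are negligible when $MK$ and $M$, respectively, are much larger than these numbers, and this gives the two rate conditions. In a deeper tree the two runs simply have more places to meet.
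\end{ex}

Several of the ingredients are known. For a single codebook, Hou and Kramer \cite{houkramer} fix the transmitted codeword and average out the others by Jensen's inequality; see also \cite{hayashi,yag}. Applying this step to the fidelity $\int\sqrt{qp}$ follows Yassaee \cite{yassaee}. Within a layer we use a superposition codebook as in \cite{cuff}. Tracing lines to a common ancestor and conditioning on one distinguished line are classical in probability \cite{kingman,lpp}. Our contribution is to view all the latent and sign codebooks as one genealogy, so that a single Jensen step covers the whole tree.

\section{Problem Formulation}

\subsection{The layered signal model}

We use the \textit{hyper-chain} model of \cite{source}. The observables form layer $0$, $\Y{0}=\X$. The latent nodes form layers $\Y{1},\dots,\Y{L}$, and edges join consecutive layers only. Each latent node has a sign $B_a^{(l)}\in\{-1,1\}$ with $P(B_a^{(l)}=1)=\pi_a^{(l)}$, and $\B{0}$ is the all-ones vector. With $\circ$ for the entrywise product,
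\begin{equation}\label{eq:model}
\Y{l}=\B{l}\circ \mathbf{A}_l\big(\B{l+1}\circ\Y{l+1}\big)+\Z{l},\quad 0\le l<L.
\end{equation}
This is \cite[eq.~(1)]{source}, with the signs written out as in \cite[eq.~(3)]{layered}. The matrices $\mathbf{A}_l$ are fixed, and $\Z{l}$ has independent centered Gaussian entries of positive variance. At the top, $\Y{L}=\B{L}\circ\UU{L}$ for a centered Gaussian vector $\UU{L}$. This vector, the noises and the individual signs are mutually independent.

Define the \textit{unsigned} layers $\UU{l}=\B{l}\circ\Y{l}$. Then
\begin{equation}\label{eq:unsigned}
\UU{l}=\mathbf{A}_l\UU{l+1}+\tilde{\mathbf{Z}}^{(l)},
\end{equation}
where $\tilde{\mathbf{Z}}^{(l)}=\B{l}\circ\Z{l}$ has the law of $\Z{l}$ whatever the signs are. So the unsigned layers form a Gaussian Markov chain that is independent of all the signs. It follows that
\begin{equation}\label{eq:info}
\begin{aligned}
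I(\Y{l+1},\B{l+1};\Y{l}|\B{l})&=I(\UU{l+1};\UU{l}),\\
I(\Y{l+1};\Y{l}|\B{l})&=I(\Y{l+1};\UU{l}).
\end{aligned}
\end{equation}
The first quantity is finite, and the second is at most the first. Logarithms are to base $2$.

\subsection{Codes and the synthesis criterion}

A code of length $N$ gives each latent layer $m$ a list of latent codewords $y_m(i)$, $1\le i\le M_m$, and for each $i$ a list of sign codewords $b_m(i,j)$, $1\le j\le K_m$. Corollary~\ref{cor:shared} treats the format in which one sign codebook is shared by all $i$. We write
\[
u_m(i,j)=b_m(i,j)\circ y_m(i).
\]

To synthesize layer $l=m-1$ under a prescribed sequence $b$ of its own signs, choose $(i,j)$ uniformly and feed $(y_m(i),b_m(i,j))$ to $N$ independent uses of \eqref{eq:model}. The output nodes are thus conditionally independent given the input. For fixed codebooks, let $\Delta_l$ be the total variation distance between the law of this output and the target $\prod_{t=1}^Np_{\Y{l}|\B{l}}(\cdot|b_t)$.

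Multiplying the output by $b$ shows that $\Delta_l$ is the same for every $b$. It equals $\frac12\int|q_l-p_l|$, where $p_l$ is the density of $N$ independent copies of $\UU{l}$,
\begin{equation}\label{eq:q}
q_l(v)=\frac{1}{M_mK_m}\sum_{i,j}p\big(v\,|\,u_m(i,j)\big),
\end{equation}
and $p(v|u)>0$ is the density of $N$ uses of \eqref{eq:unsigned}.

The rates are \textit{achievable} if there are random codes with $\frac1N\log M_m\to R_{\Y{m}}$ and $\frac1N\log K_m\to R_{\B{m}}$ such that
\begin{equation}\label{eq:criterion}
\lim_{N\to\infty}E\Delta_l=0\quad\text{for all }0\le l<L.
\end{equation}
Since $E\sum_l\Delta_l\to0$, some deterministic codebooks then serve all layers at once.

This output criterion is the one that the proof in \cite{source} sets out to meet (constraint 6 in its Appendix B). For $l=0$ it is \cite[eq.~(5)]{allerton}. Equation (2) of \cite{source} is written for the joint law of inputs and outputs, and cannot be taken literally: for fixed codebooks the inputs take finitely many values, so that distance is always $1$.

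\section{Main Results}

\subsection{The scheme and its achievable rates}\label{sec:scheme}

The codebooks are built from the top down, with fresh randomness for every word.
\begin{enumerate}
\item Draw each $y_L(i)$ as $N$ independent copies of $\Y{L}$.
\item Given $y_m(i)$, draw each $b_m(i,j)$ letter by letter from the posterior $p_{\B{m}|\Y{m}}$.
\item To make a latent codeword of layer $m-1\ge1$, choose $(i,j)$ uniformly and send $u_m(i,j)$ through \eqref{eq:unsigned}. Multiply the output by $N$ fresh copies of $\B{m-1}$, and then discard these signs.
\end{enumerate}

Averaged over the construction, step 2 turns copies of $\Y{m}$ into copies of $(\Y{m},\UU{m})$. The channel appends $\UU{m-1}$, and the fresh signs give $\Y{m-1}$. Hence every layer has the following property.

\smallskip
\noindent\textbf{(P)} \textit{The words $y_m(i)$ and $u_m(i,j)$, together with the output of \eqref{eq:unsigned} on input $u_m(i,j)$, are distributed as $N$ independent copies of $(\Y{m},\UU{m},\UU{m-1})$.}
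\smallskip

The next statement is Theorem 1 of \cite{source}. We prove it in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
{\it
In the hyper-chain model \eqref{eq:model}, with any number of layers and any sign probabilities, nonnegative rates are achievable in the sense of \eqref{eq:criterion} if, for all $0\le l<L$,
\begin{equation}\label{eq:region}
\begin{aligned}
R_{\B{l+1}}+R_{\Y{l+1}}&\ge I(\Y{l+1},\B{l+1};\Y{l}|\B{l}),\\
R_{\Y{l+1}}&\ge I(\Y{l+1};\Y{l}|\B{l}).
\end{aligned}
\end{equation}
The scheme above achieves them. If all the inequalities are strict, one may take $M_m=\lceil2^{NR_{\Y{m}}}\rceil$ and $K_m=\lceil2^{NR_{\B{m}}}\rceil$.
}
\end{thm}

In \cite{source}, each layer has a single Bernoulli sign codebook, and the chosen sign codeword selects a version of the chosen latent codeword. Our codes can be put in this form, with the version selected by the index of the sign codeword and not letter by letter.

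\begin{cor}\label{cor:shared}
{\it
For each layer $m$, let $c_m(1),\dots,c_m(K_m)$ be any sign codebook chosen in advance, for instance from the Bernoulli law. Define version $j$ of latent codeword $i$ by $y_m(i|j)=c_m(j)\circ u_m(i,j)$. Then Theorem~\ref{thm:main} holds with the channel inputs $(y_m(i|j),c_m(j))$.
}
\end{cor}

Indeed, \eqref{eq:model} sees such an input only through its entrywise product, which is still $u_m(i,j)$. The versions of a codeword differ only in signs. By (P), version $j$ has the Gaussian law $\prod_tp_{\Y{m}|\B{m}}(\cdot|c_{m,t}(j))$.

\begin{rmk}
The $M_mK_m$ sign sequences need not be stored. Draw $M_m$ sequences $r(i)$ and $K_m$ sequences $r'(j)$ with independent letters uniform on $[0,1)$. Obtain letter $t$ of $b_m(i,j)$ by applying the quantile function of its posterior to $r_t(i)+r'_t(j)\bmod1$. These sums are uniform, and they are independent for any two distinct pairs $(i,j)$. The proof examines at most two pairs per layer, so it is unaffected.
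\end{rmk}

\subsection{Comparison with the original scheme}\label{sec:limits}

The \textit{original scheme} \cite[Example~2]{source} draws its sign codebooks from the Bernoulli law. At each time, a latent codeword holds one vector for every value of the sign vector, and the current letter of the sign codeword selects among them. At the top, these vectors have the conditional Gaussian laws and are independent over time. Below the top, all the vectors of a codeword are produced through \eqref{eq:model} from the same randomly chosen input of the layer above.

The following proposition, proved in Appendix~\ref{app:limits}, explains where we depart from \cite{source}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:limits}
{\it
In the model \eqref{eq:model}, the following hold.
\begin{enumerate}
\item If an inequality in \eqref{eq:region} fails for some $l$, our scheme has $E\Delta_l\to1$.
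\item If the sum-rate bound for some $l$ is positive and is met with equality, our scheme with sizes $\lceil2^{NR}\rceil$ has $\liminf E\Delta_l\ge1/2$.
\item If $R_{\Y{l+1}}<I(\UU{l+1};\UU{l})$ and the sign index $j$ of layer $l+1$ is held fixed, the expected distance between the output and its target tends to $1$ in both schemes.
\item There are a tree with $L=2$ and rates satisfying \eqref{eq:region} strictly for which the original scheme has $E\Delta_0\to1$.
\end{enumerate}
}
\end{prop}

Part 1 shows that \eqref{eq:region} is exactly the region of our scheme. As in \cite{source}, no converse over all codes is claimed. Part 2 is the reason for defining rates as limits. The proof in \cite{source} asserts along the way that \eqref{eq:region} makes the output nearly independent of the sign index. By part 3 this fails when the latent rate is below the sum-rate bound, and we do not claim it. Part 4 shows that the construction has to change if the whole region is to be reached.

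\section{The Largest Rate Region over Sign Distributions}

By \eqref{eq:info}, the first bound in \eqref{eq:region} does not depend on the sign probabilities, and the second depends only on those of layer $l+1$. Theorem 2 of \cite{source} identifies the best choice through a Hessian computation and Lagrange multipliers. Appendix~\ref{app:uniform} obtains it, together with uniqueness, from data processing.

\begin{thm}\label{thm:uniform}
{\it
In the model \eqref{eq:model}, $I(\Y{l+1};\Y{l}|\B{l})$ is minimized by taking $\pi_a^{(l+1)}=1/2$ for all $a$. If every entry of $\UU{l+1}$ has nonzero correlation with some entry of $\UU{l}$, no other choice of $\pi^{(l+1)}$ attains the minimum.
}
\end{thm}

\section{Conclusion}

For Gaussian trees with a hyper-chain structure, each inequality in the rate region of \cite{source} corresponds to one place where two runs of the synthesizer can meet. This observation gives a direct proof that every layer output can be synthesized throughout the region, with signs drawn from their posterior law. We have not treated the extension in \cite[Lemma~1]{source} to observables at several layers.

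\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $l$ and write $q=q_l$, $p=p_l$. Arrange the words above layer $l$ into \textit{generations} $s=1,\dots,d$, where $d=2(L-l)$, in the order
\[
u_{l+1},\ y_{l+1},\ u_{l+2},\ y_{l+2},\ \dots,\ u_L,\ y_L.
\]
Let $n_s$ be the size of generation $s$, that is, $M_mK_m$ for $u_m$ and $M_m$ for $y_m$. Each word of a generation $s<d$ was made from one parent in generation $s+1$, by a memoryless channel that depends only on $s$.

\smallskip
\textit{Step 1: Two lines of ancestors.}
Pick two words of generation $1$ uniformly and independently. Let $S=(S_1,\dots,S_d)$ and $S'=(S'_1,\dots,S'_d)$ list these words and their ancestors. Let $V$ be the output of \eqref{eq:unsigned} on input $S_1$. Given the codebooks $\mathcal{C}$, the output $V$ has density $q$, and averaging over the second pick in \eqref{eq:q} gives
\[
q(V)=E\big[\,p(V|S'_1)\,\big|\,\mathcal{C},S,V\big].
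\]

Let $T$ be the first generation in which the two lines have the same index, with $T=\infty$ if there is none. Until they meet, the lines enter each layer at independent uniform pairs $(i,j)$ and $(i',j')$. Hence $P(T=s)\le1/n_s$.

Condition on all the index choices, namely the parents and the two picks. These determine $T$. Now $S_d\to\dots\to S_1\to V$ is a Markov chain with i.i.d.\ letters, and $V$ has density $p$ by (P). The law of this chain does not depend on the index choices, so $T$ is independent of $(S,V)$. Write $p(\cdot|S_s)$ for the density of $V$ given $S_s$.

If $T=s$, then $S'_1$ descends from $S_s$ through the same channels as $S_1$, using randomness independent of $(S,V)$. Averaging over that randomness turns $p(V|S'_1)$ into $p(V|S_s)$. If $T=\infty$, then $S'_1$ is a copy of $S_1$ independent of $(S,V)$, and the average is $p(V)$. Therefore
\begin{equation}\label{eq:key}
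E\left[\frac{q(V)}{p(V)}\,\middle|\,S,V\right]\le1+\xi,\qquad
\xi=\sum_{s=1}^d\frac{p(V|S_s)}{n_s\,p(V)}.
\end{equation}

\textit{Step 2: Total variation.}
Since $|q-p|=|\sqrt q-\sqrt p|(\sqrt q+\sqrt p)$, the Cauchy--Schwarz inequality gives
\[
\Delta_l^2\le\int(\sqrt q-\sqrt p)^2=2-2\int q\,(q/p)^{-1/2}.
\]
The function $x^{-1/2}$ is convex and decreasing. Taking expectations, and then using Jensen's inequality given $(S,V)$ with \eqref{eq:key}, we get
\begin{align*}
E\Delta_l^2&\le2-2E\big[(q(V)/p(V))^{-1/2}\big]\\
&\le2-2E\big[(1+\xi)^{-1/2}\big].
\end{align*}
By bounded convergence, it suffices to show that $\xi\to0$ in probability.

\smallskip
\textit{Step 3: The rates.}
Let $J_s$ be the mutual information between one letter of $S_s$ and the corresponding letter of $V$. If generation $s$ belongs to layer $m$, the chain from $S_s$ to $V$ passes through the output of the channel \eqref{eq:unsigned} below layer $m$. By (P) and data processing,
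\[
J_s\le
\begin{cases}
I(\UU{m};\UU{m-1})&\text{for generation }u_m,\\
I(\Y{m};\UU{m-1})&\text{for generation }y_m.
\end{cases}
\]
If the inequalities \eqref{eq:region} are strict, \eqref{eq:info} therefore gives $J_s<\lim\frac1N\log n_s$. By the law of large numbers,
\[
\frac1N\log\frac{p(V|S_s)}{p(V)}\to J_s\quad\text{in probability}.
\]
So each of the $d$ terms of $\xi$ tends to $0$ in probability, as required.

On the boundary, add $1/k$ to every latent rate. The strict case gives $N_1<N_2<\cdots$ such that $\sum_lE\Delta_l\le1/k$ for $N\ge N_k$. Use the overhead $1/k$ for $N_k\le N<N_{k+1}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

Write $U=\UU{l+1}$, $V=\UU{l}$, $B=\B{l+1}$ and $Y=B\circ U$. By \eqref{eq:info}, we must minimize $I(Y;V)$. Let $C$ be a uniform sign vector independent of everything else, and put $Y'=C\circ Y$. The vector $C\circ B$ is uniform and independent of $(U,V)$. So $I(Y';V)$ is the value of the objective at uniform signs. Since $V\to Y\to Y'$ is a Markov chain,
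\[
I(Y;V)-I(Y';V)=I(Y;V|Y')\ge0.
\]

If equality holds, $Y$ and $V$ are independent given $Y'$. Negating $U$, $V$ and $C\circ B$ preserves their joint law and fixes $Y'$, so $E[V|Y']=0$. Hence, for all entries $a$ and $c$,
\[
0=E[Y_aV_c]=(2\pi_a^{(l+1)}-1)\,E[U_aV_c].
\]
Under the correlation assumption this forces $\pi_a^{(l+1)}=1/2$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

We use a standard threshold test, in the spirit of \cite{hanverdu}. Suppose that $(W,V)$, averaged over the codebooks, consists of $N$ independent copies of a pair with mutual information $J<\infty$. Suppose also that $W$ lies in a list of $n$ sequences determined by the code construction. Let $q$ be the law of $V$ given that construction.

Let $D$ be the set of $v$ with $p(v|w)>n2^\gamma p(v)$ for some $w$ in the list. The union bound gives $p(D)\le2^{-\gamma}$, while $Eq(D)=P(V\in D)$. Thus
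\begin{equation}\label{eq:list}
E\|q-p\|_{TV}\ge P\left(\log\frac{p(V|W)}{p(V)}>\log n+\gamma\right)-2^{-\gamma}.
\end{equation}
Take $\gamma=N^{1/4}$. If $\lim\frac1N\log n<J$, the right side tends to $1$ by the law of large numbers.

\textit{Part 1.} By (P) and \eqref{eq:info}, we may apply \eqref{eq:list} with $W=u_{l+1}(i,j)$ and $n=M_{l+1}K_{l+1}$, or with $W=y_{l+1}(i)$ and $n=M_{l+1}$.

\textit{Part 2.} With $W=u_{l+1}(i,j)$ we have $\log n=NJ+O(1)$. The log-likelihood ratio in \eqref{eq:list} is a sum of $N$ independent copies of a nonconstant quadratic polynomial in Gaussian variables, with mean $J$. By the central limit theorem, the probability tends to $1/2$.

\textit{Part 3.} With $j$ fixed, the unsigned input lies in a list of $M_{l+1}$ sequences. In our scheme, this input and the unsigned output are $N$ copies of $(\UU{l+1},\UU{l})$ by (P). In the original scheme, the selecting signs are independent of the vectors among which they select. So the unsigned sequences along a whole line of ancestors are $N$ copies of the chain \eqref{eq:unsigned}. In both cases \eqref{eq:list} applies with $J=I(\UU{l+1};\UU{l})$.

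\textit{Part 4.} Take a root with three latent children, each of which has two observed children, and let all signs be uniform. Let $\UU{2}$ be a standard Gaussian scalar, and put
\[
U^{(1)}_a=\rho\,\UU{2}+\sqrt{1-\rho^2}\,Z_a,\qquad
X_{ac}=\frac{U^{(1)}_a+Z_{ac}}{\sqrt2},
\]
for $a\le3$ and $c\le2$, with independent standard Gaussian noises and $0<\rho<1$. Then
\begin{align*}
I(\UU{1};\X)-I(\UU{2};\X)&=I(\UU{1};\X|\UU{2})\\
&=\tfrac32\log(3-2\rho^2),
\end{align*}
which tends to $0$ as $\rho\to1$.

Let $\sigma$ be the sign of $U_1^{(1)}$. Negating both $\UU{1}$ and $\B{1}$ preserves their joint law, fixes $\Y{1}$ and flips $\sigma$. So $\sigma$ is independent of $\Y{1}$, and
\begin{align*}
I(\UU{1};\X)-I(\Y{1};\X)&=I(\UU{1};\X|\Y{1})\\
&\ge I(\sigma;X_{11}|\Y{1})\\
&\ge I(\sigma;X_{11}).
\end{align*}
The last quantity is positive and does not depend on $\rho$. For $\rho$ close to $1$ we can therefore choose
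\[
I(\Y{1};\X)<R_{\Y{1}}<I(\UU{2};\X),
\]
and take the other rates large enough that \eqref{eq:region} holds strictly.

In the original scheme, let $W$ be the unsigned top-layer input from which the chosen first-layer codeword was made, and let $V$ be the observed output. Then $W$ lies in a list of $M_1$ sequences. As in part 3, $(W,V)$ consists of $N$ independent copies of $(\UU{2},\X)$. Now \eqref{eq:list} gives $E\Delta_0\to1$. \hfill$\blacksquare$

\end{document}
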